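\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\apr}{\mathrm{Apr}}
\newcommand{\mon}{\mathrm{MON}}
\newcommand{\arb}{\mathrm{AR}}

\title{A Short Proof of the Regret Formula for Persuasion\\ with Monotonic Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sender wants a binary-action Receiver to adopt. She knows the prior $\mu$ on the $n$ states of nature, which has full support, but about Receiver's utility from adoption she knows only that it is non-decreasing in the state. Babichenko, Talgam-Cohen, Xu and Zabarnyi proved that her minimum worst-case regret is $a\ln(1/a)$, where $a=\max\{\mu_n,1/e\}$. We give a self-contained proof of this theorem in about a page. The lower bound averages over a uniformly distributed adoption cutoff. The upper bound adds the probabilities of the two ways in which Sender can fail. The proof solves no auxiliary game, uses no concavification, and treats $\mu_n\le 1/e$ and $\mu_n>1/e$ together.

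\medskip
The same two calculations recover the optimal approximation ratio for monotonic utilities. Separately, for arbitrary utilities, we improve the upper bound on the regret from $1-1/(4n^2)$ to $1-1/n$, and show that $1-1/n$ is the supremum of the regret over all priors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Persuading an unknown Receiver.}
In Bayesian persuasion~\cite{KG}, Sender commits to a way of disclosing information about a state of nature, and Receiver acts on what he learns. The best disclosure policy depends on Receiver's preferences, which Sender may know only roughly. A seller, for instance, can be sure that a buyer prefers higher quality, and still have no idea how much quality it takes to make him buy.

\paragraph{The regret formula.}
Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} measure the cost of this ignorance when Receiver either \emph{adopts} or \emph{rejects} and Sender wants adoption. Their measure is \emph{regret}: the adoption probability that Sender loses, in the worst case, relative to a Sender who knows Receiver's utility. Their main theorem determines the minimum regret when the utility from adoption is known to be monotonic in the state. The answer depends only on the prior probability $\mu_n$ of the best state, and it never exceeds $1/e$.

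\paragraph{The existing proof.}
The proof in~\cite[Appendix~C]{BTXZ} has three stages.\footnote{Numbering and comparisons refer to the arXiv version of~\cite{BTXZ}. We are not aware of a different proof of the full statement.}
\begin{enumerate}
\item The optimality of threshold schemes for a known utility is quoted from~\cite{RSV}. It leads to an auxiliary zero-sum game in which both players choose thresholds.
\item A mixed equilibrium of this game is exhibited for each of two ranges of $\mu_n$, and is verified through six expected-payoff calculations.
\item Schemes that are not mixtures of threshold schemes are ruled out. For this, the state space is collapsed to two states, Sender's indirect utility against the equilibrium adversary is computed in each range, and its concavification is shown to yield a threshold best reply.
\end{enumerate}

\subsection{Our Results}

\paragraph{Monotonic utilities.}
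We reprove the main theorem of~\cite{BTXZ} for every number of states, every full-support prior and unrestricted signaling schemes (Theorem~\ref{thm:mon}). As in~\cite{BTXZ}, an explicit scheme attains the value. The statement and the scheme are theirs. Our contribution is the argument, which replaces the second and third stages above by two short estimates and proves the required part of the first in one chain of inequalities.

\paragraph{Further results.}
The same estimates give the approximation ratio $1/(1+\ln(1/\mu_n))$ for monotonic utilities (Theorem~\ref{thm:apr}), for which~\cite{BTXZ} solve a second game. For arbitrary utilities, they place the regret between $1-2/\sqrt n$ and $1-1/(4n^2)$ and leave the rate open. We lower the upper bound to $1-1/n$ and show that no smaller bound holds for all priors (Theorem~\ref{thm:arb}). This settles the question in the worst case over priors, though not for each individual prior.

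\subsection{Techniques and Organization}

For the lower bound, consider a Receiver who adopts when the posterior probability of the best state reaches a cutoff $\theta$. Under every scheme, the area under the adoption probability, as a function of $\theta$, is $\mu_n$. The area under the informed Sender's adoption probability is larger, and comparing the two gives the bound. Since this covers all schemes at once, we never look for a best reply.

For the upper bound, Sender pools a random mass of the best states. She can fail because the state is outside the pool, or because the pool is too large to be convincing. The first event has probability equal to the claimed regret. The second is no more likely than failure of the informed Sender.

Section~\ref{sec:setting} gives the model. \emph{The whole proof of the main theorem consists of Lemma~\ref{lem:pool} and Subsection~\ref{sub:mon}.} Subsection~\ref{sub:arb} and Appendix~\ref{ap:arb} treat arbitrary utilities and are independent of it. Section~\ref{sec:apr} treats the approximation ratio, and Section~\ref{sec:future} concludes.

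\subsection{Additional Related Work}

The threshold game of~\cite{BTXZ} is, after a change of variables, the minimax-regret pricing game of Bergemann and Schlag~\cite{BS}, where the constant $1/e$ and the log-uniform randomization already appear. Arieli, Babichenko, Madmon and Tennenholtz~\cite{ABMT} generalize the pricing game to study price discrimination; their lower bound also goes through concavification. Parakhonyak and Sobolev~\cite{PS} obtain a $1/e$ bound in a related binary-state persuasion model, and extend it to more states under a restriction to cutoff strategies.

Our ingredients are classical. A uniformly distributed cutoff makes the probability of clearing it linear, so that only the mean matters. This device is familiar from games with a mean constraint~\cite{BC,Hart} and from persuasion of a Receiver with a private cutoff~\cite{KMZL,SG}. Lemma~\ref{lem:pool} is a form of the known optimality of threshold schemes (\cite{RSV}; see~\cite[Fact~2.4]{BTXZ}), and we prove it by the Neyman--Pearson argument~\cite{NP}. No cited result is used in our proofs.

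\section{Our Setting}
\label{sec:setting}

\paragraph{States and signals.}
We use the model of~\cite{BTXZ}. The state $\omega\in[n]=\{1,\dots,n\}$ has a commonly known prior $\mu$, with $\mu_i>0$ for all $i$. A \emph{signaling scheme} $\pi$ specifies, for each state, the distribution of a signal $s$ in some finite or infinite signal space. Receiver knows $\pi$, sees $s$, and forms the \emph{posterior} $p_i=\Pr[\omega=i\mid s]$. In particular, $\E[p_i]=\mu_i$.

\paragraph{Utilities.}
Receiver gets $r(\omega)$ from adopting and $0$ from rejecting, where $r:[n]\to\mathbb{R}$. We call $r$ \emph{monotonic} if $r(1)\le\dots\le r(n)$. Ties go to Sender, so adoption is the event $A=\{\E[r(\omega)\mid s]\ge0\}$. Conditioning on $s$ gives
\begin{equation}
\label{eq:adopt}
\E[r(\omega)\one_A]\ge 0.
\end{equation}
Sender's utility is $u(\pi,r):=\Pr[A]$. Her benchmark is $u^*(r):=\sup_\pi u(\pi,r)$.

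\subsection{Threshold Signaling Schemes}

Cut $(0,1]$ into consecutive intervals of lengths $\mu_n,\mu_{n-1},\dots,\mu_1$, one per state, with the best state first. After seeing $\omega$, Sender draws a \emph{rank} $Q$ uniformly from the interval of $\omega$. Then $Q$ is uniform on $(0,1]$, and for monotonic $r$ the utility $r(\omega)$ is a non-increasing function of $Q$.

\begin{definition}
For $z\in(0,1]$, the \emph{pool of mass $z$} is the event $\{Q\le z\}$. The corresponding \emph{threshold scheme} sends the signal \emph{high} on this event and \emph{low} otherwise.
\end{definition}

Receiver adopts on every pool whose mass does not exceed the benchmark.

\begin{lemma}
\label{lem:pool}
If $r$ is monotonic and $0<z\le u^*(r)$, then $\E[r(\omega)\one_{Q\le z}]\ge0$.
\end{lemma}

\begin{proof}
Suppose that this expectation is negative. Then the utility at rank $z$, which is the lowest in the pool, is negative. Multiplying $r$ by a positive constant, we may assume that it is $-1$. Now $1+r(\omega)$ is non-negative on the pool and non-positive off it. By~\eqref{eq:adopt}, the adoption event $A$ of any scheme therefore satisfies
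\[
\Pr[A]\;\le\;\E[(1+r(\omega))\one_A]\;\le\;\E[(1+r(\omega))\one_{Q\le z}]\;<\;z.
\]
The last expectation does not depend on the scheme, so $u^*(r)<z$, a contradiction.
\end{proof}

\subsection{Robust Approach}

\begin{definition}
The \emph{regret} of a scheme and the minimum regret for monotonic utilities are
\[
\reg_\mon(\pi):=\sup_{r\text{ monotonic}}\{u^*(r)-u(\pi,r)\},
\qquad
\reg_\mon:=\inf_\pi\reg_\mon(\pi).
\]
We write $\reg_\arb(\pi)$ and $\reg_\arb$ when the supremum ranges over all $r:[n]\to\mathbb{R}$.
\end{definition}

\section{Regret Minimization}

We first record what happens when nothing is known about $r$, and then turn to the main theorem.

\subsection{Arbitrary Utilities}
\label{sub:arb}

\begin{theorem}
\label{thm:arb}
For every $n$ and every full-support prior $\mu$,
\[
\max\Big\{1-\frac{2}{\sqrt n},\ \max_i\mu_i-\frac1n\Big\}\;\le\;\reg_\arb\;\le\;1-\frac1n.
\]
In particular, the supremum of $\reg_\arb$ over such priors is $1-1/n$.
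\end{theorem}

The bound $1-2/\sqrt n$ is from~\cite[Theorem~3.5]{BTXZ}. To our knowledge, the other two bounds are new. All three are proved in Appendix~\ref{ap:arb}.

\begin{proof}[Proof idea of Theorem~\ref{thm:arb}]
Sender uses $n$ equally likely signals, which name the true state as often as possible. If one of them leads to adoption, she earns at least $1/n$. If none does, even an informed Sender fails with probability at least $1/n$. Conversely, there are $n$ utilities, no two of which adopt at the same posterior, and each of which has benchmark at least $\max_i\mu_i$. The remaining bound comes from hiding one good state and about $\sqrt n$ bad states at random.
\end{proof}

\subsection{Monotonic Utilities}
\label{sub:mon}

\begin{theorem}[{\cite[Theorem~3.6]{BTXZ}}]
\label{thm:mon}
For every $n$ and every full-support prior $\mu$,
\[
\reg_\mon=a\ln\frac1a,\qquad\text{where } a:=\max\Big\{\mu_n,\frac1e\Big\}.
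\]
That is, $\reg_\mon=1/e$ if $\mu_n\le1/e$, and $\reg_\mon=-\mu_n\ln\mu_n$ otherwise.
\end{theorem}

\begin{proof}
\textbf{Lower bound.}
For $\theta\in(0,1]$, a Receiver with the monotonic utility $r_\theta(i):=\one_{i=n}-\theta$ adopts exactly when $p_n\ge\theta$. Hence every scheme $\pi$ satisfies
\begin{equation}
\label{eq:area}
\int_0^1u(\pi,r_\theta)\,d\theta=\int_0^1\Pr[p_n\ge\theta]\,d\theta=\E[p_n]=\mu_n.
\end{equation}
A Sender who knows $\theta$ can use the pool of mass $z=\min\{1,\mu_n/\theta\}$. It contains all of state $n$, so its posterior is $p_n=\mu_n/z\ge\theta$ and Receiver adopts. Thus, for $b\in[\mu_n,1]$,
\begin{equation}
\label{eq:bench}
\int_0^bu^*(r_\theta)\,d\theta\ge\int_0^b\min\Big\{1,\frac{\mu_n}{\theta}\Big\}\,d\theta=\mu_n+\mu_n\ln\frac{b}{\mu_n}.
\end{equation}
Integrating $\reg_\mon(\pi)\ge u^*(r_\theta)-u(\pi,r_\theta)$ over $(0,b]$ gives $b\cdot\reg_\mon(\pi)\ge\mu_n\ln(b/\mu_n)$. With $b=\mu_n/a$, this reads $\reg_\mon(\pi)\ge a\ln(1/a)$.

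\medskip
\noindent\textbf{Upper bound.}
Let $\pi$ be the following scheme. Sender draws $X$ uniformly from $[0,1]$, independently of $(\omega,Q)$, and announces the pool mass
\[
Z:=\max\{\mu_n,e^{-X}\},
\]
together with \emph{high} if $Q\le Z$ and \emph{low} otherwise. Since $e^{-X}\ge1/e$, we also have $Z=\max\{a,e^{-X}\}$, so
\begin{equation}
\label{eq:low}
\Pr[\text{low}]=1-\E[Z]=1-\int_0^{\ln(1/a)}e^{-x}\,dx-a\Big(1-\ln\frac1a\Big)=a\ln\frac1a.
\end{equation}

Fix a monotonic $r$ and put $v:=u^*(r)$. If $r(n)<0$, Receiver never adopts and there is no regret. Otherwise, revealing the state shows that $v\ge\mu_n$. By Lemma~\ref{lem:pool}, a high signal is rejected only if $Z>v$, which forces $Z=e^{-X}$ and $X<\ln(1/v)$. Therefore
\begin{equation}
\label{eq:high}
\Pr[\text{high and rejected}]\le\E[Z\one_{Z>v}]\le\int_0^{\ln(1/v)}e^{-x}\,dx=1-v.
\end{equation}
Adding~\eqref{eq:low} and~\eqref{eq:high} gives $1-u(\pi,r)\le a\ln(1/a)+1-v$, that is, $v-u(\pi,r)\le a\ln(1/a)$.
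\end{proof}

\begin{remark}
The extremal strategies correspond to those of~\cite[Lemma~C.1]{BTXZ}. Sender's threshold there is distributed as $1-Z$. The adversary's threshold is distributed as $1-\min\{1,\mu_n/\theta\}$, with $\theta$ uniform on $(0,\mu_n/a]$. Indexing Receivers by $\theta$ turns a distribution with an atom and an inverse-square density into a uniform one, and turns the best-reply problem into the identity~\eqref{eq:area}.
\end{remark}

\section{Adversarial Approximation}
\label{sec:apr}

Let $\apr_\mon(\pi)$ be the infimum of $u(\pi,r)/u^*(r)$ over monotonic $r$, where $0/0$ is read as $1$. Let $\apr_\mon:=\sup_\pi\apr_\mon(\pi)$. To find this value, we only need to change the ranges of $\theta$ and $X$.

\begin{theorem}[{\cite[Theorem~4.2]{BTXZ}}]
\label{thm:apr}
For every $n$ and every full-support prior $\mu$, we have $\apr_\mon=1/L$, where $L:=1+\ln(1/\mu_n)$.
\end{theorem}

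\begin{proof}
For any $\pi$, integrate $u(\pi,r_\theta)\ge\apr_\mon(\pi)\,u^*(r_\theta)$ over $(0,1]$. By~\eqref{eq:area} and~\eqref{eq:bench}, we get $\mu_n\ge\apr_\mon(\pi)\,\mu_nL$. Hence $\apr_\mon\le1/L$.

Conversely, use the scheme of Subsection~\ref{sub:mon} with $X$ uniform on $[0,L]$. Then
\[
\Pr[\text{high}]=\E[Z]=\frac1L\Big(\int_0^{L-1}e^{-x}\,dx+\mu_n\Big)=\frac1L.
\]
Let $r$ be monotonic with $v:=u^*(r)>0$, so that $v\ge\mu_n$ as before. The density of $X$ is now $1/L$, so the bound in~\eqref{eq:high} becomes $(1-v)/L$. Hence $u(\pi,r)\ge1/L-(1-v)/L=v/L$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:future}

For monotonic utilities, both the regret and the approximation ratio follow from two facts: the posterior probability of the best state has mean $\mu_n$, and every pool no larger than the benchmark is adopted. For arbitrary utilities, Theorem~\ref{thm:arb} gives the worst case over priors. It does not determine how the regret depends on a given prior, and an equally direct description of that dependence would be of interest.

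\appendix

\section{Proof of Theorem~\ref{thm:arb}}
\label{ap:arb}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
For $n=1$ the regret is $0$ and the bounds hold, so let $n\ge2$.

\medskip
\noindent\textbf{The upper bound $1-1/n$.}
Call state $i$ \emph{heavy} if $\mu_i\ge1/n$ and \emph{light} otherwise. At least one state is heavy. Sender uses the signals $1,\dots,n$, and state $i$ puts mass $\min\{\mu_i,1/n\}$ on signal $i$. The total surplus of the heavy states equals the total deficit of the light states. Sender distributes this surplus, in any way, so that each signal has probability exactly $1/n$. (This is the standard maximal coupling of $\mu$ with the uniform distribution.)

Fix $r$. If some signal leads to adoption, Sender earns at least $1/n$ and we are done. Suppose that all signals are rejected. It suffices to show that $u^*(r)\le1-1/n$.

The signal of a heavy state reveals that state, so $r(i)<0$ for every heavy $i$. In particular, $r(\omega)<0$ whenever $s\ne\omega$. Write $r^+:=\max\{r,0\}$. For every signal $j$,
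\[
\E[r^+(\omega)\one_{s=j}]+\E[r(\omega)\one_{s=j,\ \omega\ne j}]\le0.
\]
Indeed, if $r(j)\ge0$, the left side equals $\E[r(\omega)\one_{s=j}]$, which is negative. If $r(j)<0$, the first term vanishes and the second is non-positive. Summing over $j$ gives
\[
\E[r^+(\omega)]\le\sum_{i\text{ heavy}}\Big(\mu_i-\frac1n\Big)|r(i)|.
\]
An event $A$ with $\Pr[A]>1-1/n$ has $\Pr[A,\ \omega=i]>\mu_i-1/n$ for every $i$. Hence
\[
\E[r(\omega)\one_A]\le\E[r^+(\omega)]-\sum_{i\text{ heavy}}\Pr[A,\ \omega=i]\,|r(i)|<0.
\]
By~\eqref{eq:adopt}, such an $A$ is not the adoption event of any scheme. Thus $u^*(r)\le1-1/n$.

\medskip
\noindent\textbf{The lower bound $\max_i\mu_i-1/n$.}
Relabel the states so that $\mu_1$ is the largest prior probability. Define $r^1(i):=-\one_{i\ne1}$, and for $j\ge2$ define
\[
r^j(j):=\frac1{\mu_j},\qquad r^j(1):=-\frac1{\mu_1},\qquad r^j(i):=-\frac2{\mu_i}\quad\text{for } i\notin\{1,j\}.
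\]
For every $j\in[n]$, a Receiver with utility $r^j$ adopts upon learning only that $\omega\in\{1,j\}$. So $u^*(r^j)\ge\mu_1$.

Adoption under $r^1$ requires $p_1=1$. Adoption under $r^j$, for $j\ge2$, requires $p_j>0$ and $p_j/\mu_j\ge2p_k/\mu_k$ for all $k\notin\{1,j\}$. No posterior meets two of these $n$ requirements. Hence every $\pi$ has $u(\pi,r^j)\le1/n$ for some $j$, and $\reg_\arb(\pi)\ge\mu_1-1/n$. Letting $\mu_1\to1$ gives the claim about the supremum.

\medskip
\noindent\textbf{The lower bound $1-2/\sqrt n$.}
We follow the construction of~\cite[Appendix~B]{BTXZ}, except that we choose the bad states independently, which shortens the estimate. Put $\varepsilon:=1/\sqrt n$ and $m:=\min_i\mu_i$. Choose a \emph{good} state $g$ uniformly at random, and put each other state in the \emph{bad} set $B$ independently with probability $\varepsilon$. Let
\[
r(i):=-1+\frac{\one_{i=g}}{m}-\frac{\one_{i\in B}}{m^2}.
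\]
Since $\mu_g\ge m$, Receiver adopts upon learning only that $\omega\notin B$. Averaging over $(g,B)$ gives $\E[u^*(r)]\ge1-\varepsilon$.

Now fix a posterior $p$, and let $K:=\{i:p_i\ge m\}$ and $k:=|K|$. Note that $k\ge1$, because $m\le1/n$. Adoption at $p$ means that $p_g/m\ge1+\sum_{i\in B}p_i/m^2$, which forces $g\in K$ and $B\cap K=\emptyset$. The probability of these two conditions over $(g,B)$ is
\[
\frac kn(1-\varepsilon)^{k-1}\le\frac1n\sum_{l=0}^{k-1}(1-\varepsilon)^l\le\frac1{n\varepsilon}=\varepsilon.
\]
So every scheme has $\E[u(\pi,r)]\le\varepsilon$, and therefore $\reg_\arb(\pi)\ge1-2\varepsilon$.
\end{proof}

\end{document}
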